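# Lane Swaps Without Side Payments Asymptotically Match a Merger on Balanced Random Planar Networks

Claude

*Autonomous unpublished manuscript*

Experiments suggest that truckload carriers can obtain most of the benefit of collaborating by exchanging one lane at a time, provided they share their networks and costs. We prove an asymptotic guarantee for a mechanism that uses no side payments and never asks for contract lanes or marginal costs. A fixed number of carriers with identical Euclidean costs each hold on the order of $n$ independent random loads among $m$ well-spread locations in a square. Demand is balanced in expectation, no lane is much more likely than average, and a constant fraction of the loads is diffuse and exchangeable. Swaps are proposed at random and executed only when both carriers gain. If $n\ge m^{5/3}$, one-for-one swaps realize an expected fraction $1-o(1)$ of the savings of a full merger as $m\to\infty$. If only $n=\Omega(m)$, then $q$-for-$q$ swaps realize a fraction $1-O(q^{-1/2})-o(1)$. The main tool is a rigidity theorem for the dual prices of random planar transportation problems, which survives adaptive changes to the loads.

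**Key words:** carrier collaboration, lane exchanges, lane covering problem, probabilistic analysis, optimal matching.

## 1. Introduction

A truck that has delivered a load must usually travel empty to its next pickup. Carriers that merge reduce this travel, because one carrier's deliveries may lie near another's pickups. Carriers that stay independent can exchange loads, but each accepts only exchanges that lower its own cost. How much of the value of a merger can such exchanges recover?

Özener, Ergun, and Savelsbergh (2011) studied this question by computation. On random Euclidean instances with two identical carriers, their one-for-one exchanges realized 26% of the centralized savings without information sharing or side payments. Side payments raised the figure to 30%, information sharing to 90%, and both together to 95%. These mechanisms come with no performance guarantee, and Section 2 shows that none is possible in the worst case.

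We prove a guarantee in a random model patterned on those experiments. There is a fixed number of carriers with identical Euclidean costs. Each holds on the order of $n$ independent loads among $m$ well-spread locations. Demand is balanced in expectation, and a constant fraction of it is diffuse and exchangeable; Section 4.1 gives the exact conditions.

Our main result, Theorem 2, says that for $n\ge m^{5/3}$, **mutually profitable one-for-one swaps realize all but a vanishing fraction of the savings of a merger**. No money changes hands, and only a vanishing fraction of the loads needs to move. Contract lanes and marginal costs enter only through each carrier's own yes-or-no decisions. For sparser networks, down to $n$ of order $m$, $q$-for-$q$ swaps miss a fraction $O(q^{-1/2})+o(1)$.

The obstacle is that a carrier's cost is piecewise linear. Adding a load can cost much more than removing an identical load saves, and this spread can block every small exchange. It is not enough to show that the spread is small at the start, because the carriers choose their trades after seeing the instance. Theorem 1 bounds the spread simultaneously for all load sets within reach of the random one. It also yields Theorem 3, on carriers with different costs. If their contract loads are random and diffuse, and the exchangeable loads use comparatively few locations, then every allocation that admits no profitable sale of a single load is optimal up to $o(1)$ per exchangeable load.

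Section 2 gives the worst-case example, and Section 3 discusses earlier work. Section 4 sets up the random lane covering problem and proves the rigidity theorem. Section 5 presents and analyzes the exchange mechanism. Two supporting proofs are in the appendix.

## 2. Savings That Swaps Cannot Reach - An Example

Place $2N$ loads on a circle of circumference $2N$, with $N$ large. Load $i$ runs along the chord from arc position $i$ to arc position $i+0.6$ and has length $\lambda\approx0.6$. Carrier A holds the even loads and Carrier B the odd ones. A merged carrier drives around the circle and travels about $0.4$ empty per load.

Suppose a set $S$ of loads contains at most $N$ consecutive pairs. We claim that it needs empty distance $\lambda|S|$, the cost of returning along every load.

Choose numbers $u_i$ around the circle with increments $\pm1/4$, using $+1/4$ on each consecutive pair in $S$. For $i\in S$, let $\phi$ equal $u_i$ at the origin of load $i$ and $u_i+\lambda$ at its destination. Between consecutive loads, $\phi$ differs by at most $0.25$, $0.35$, and $0.85$ over distances close to $1$, $0.4$, and $1.6$. Between loads $j\ge2$ apart, it differs by at most $j/4+0.6$. The distance is then at least $1.3$ for $j=2$ and at least $(2/\pi)(j-0.6)$ for $j\ge3$. Hence every empty move is at least as long as the drop of $\phi$ along it. These drops sum to $\lambda|S|$, which proves the claim.

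Each load received creates at most two consecutive pairs. Thus no exchange in which each carrier receives at most $N/2$ loads saves anything, whatever information or money is shared. A merger removes about a third of the empty distance.

## 3. Literature Review

The lane covering problem is due to Ergun et al. (2007). The closest work to ours is Özener et al. (2011), from which we take the multi-carrier cost model and the requirement that both carriers agree to each exchange. Gansterer and Hartl (2018) survey later exchange mechanisms, most of which are evaluated by computation. Xu et al. (2017) prove asymptotic efficiency for a bundle double auction among carriers, which uses monetary bids. We know of no earlier guarantee on the share of merger savings realized by swaps without money.

Feldman (1973) showed that bilateral trade leads to Pareto optimality for divisible goods, under smoothness assumptions and with a good that acts as money. Finster et al. (2026) prove that decentralized negotiation in trading networks approaches equilibrium prices when these exist, although a welfare loss can persist. Our goods are indivisible and complementary, and we have to derive smoothness from the instance. Our random prices follow the spirit of the traders of Gode and Sunder (1993), and the descent argument is related to randomized coordinate descent (Nesterov 2012). Kanoria et al. (2018) show that randomness nearly determines prices in assignment markets, in a different model.

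Empty travel on random lanes is a Euclidean matching problem, a connection also used by Treleaven et al. (2013). Ajtai et al. (1984) showed that its planar cost has order $\sqrt{n\log n}$, and Armegioiu et al. (2026) found the constant on the torus. Our Lemmas 2 and 3 adapt the heat-kernel method of Ambrosio et al. (2019), and we claim no novelty for them. Huesmann et al. (2021) play the planar logarithm against local optimality for the quadratic cost. Lemma 4 applies that general idea to the dual prices for the linear cost.

## 4. The Random Multi-Carrier Lane Covering Problem

### 4.1. Model

Let $U=[0,1]^2$. A lane is an ordered pair $(x,y)$ of distinct points, and a load is one truckload on a lane. A set $S$ of loads has total length $\operatorname{len}(S)$ and *imbalance* $b(S)=\sum_{(x,y)\in S}(\delta_y-\delta_x)$.

For a finitely supported signed measure $b$ of total mass zero, let $\|b\|$ be the least cost of transporting its positive part to its negative part. By duality,
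$$\|b\|=\max_{\phi\in\mathcal L}\langle b,\phi\rangle,$$
where $\mathcal L$ is the set of 1-Lipschitz functions on $U$. A maximizer is an *optimal potential*. We write $|b|$ for the total variation measure.

Covering $S$ by cycles costs $\operatorname{len}(S)+\theta\|b(S)\|$, where $\theta\in(0,1]$ is the repositioning cost coefficient. If $K\ge2$ carriers have imbalances $b_1,\dots,b_K$, a merger would save $\theta X$, where
$$X=\sum_k\|b_k\|-\Big\|\sum_kb_k\Big\|\ge0 .$$
Some loads are *exchangeable*. The others are *contract loads* and cannot move. A merger ignores this restriction, so it saves at least as much as the best reassignment of the exchangeable loads.

Loads run between $m$ fixed locations in $U$, and $\mu$ is the uniform distribution on these locations. Fix $\kappa\ge2$ and let $n\ge m/\kappa$. We assume the following.

**(A1)** Every axis-parallel square $Q\subseteq U$, open or closed, of side at least $h=(\log m)/\sqrt m$ satisfies $|Q|/\kappa\le\mu(Q)\le\kappa|Q|$.

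**(A2)** The loads are independent, and each carrier has at most $\kappa n$ of them. For each load, the origin and the destination have the same distribution, and every lane has probability at most $\kappa/m^2$. Each carrier has $n$ designated *diffuse* loads, for which every lane between the locations also has probability at least $1/(\kappa m^2)$.

By Chernoff bounds, (A1) holds with high probability for locations sampled from a density bounded above and away from zero. Assumption (A2) allows uniformly random lanes. It also allows each carrier's other loads to be confined to its own part of the square.

Let $\xi_k$ be the initial imbalance of carrier $k$, let $\xi$ denote any one of these, and put $R=\sqrt{n\log m}$. Limits are taken as $m\to\infty$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $K$, $\theta$, and $\kappa$. All squares are axis-parallel.

### 4.2. Marginal Costs

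For $v=\delta_y-\delta_x$, define the *spread*
$$\operatorname{sp}_b(x,y)=\|b+v\|+\|b-v\|-2\|b\|.$$
Every optimal potential $\phi$ of $b$ satisfies
$$0\le\|b\pm v\|-\|b\|\mp\langle v,\phi\rangle\le\operatorname{sp}_b(x,y),\tag{1}$$
because the two middle expressions are nonnegative and sum to the spread.

Define the *slack* of $\phi\in\mathcal L$ on a square $Q$ by $\sigma_Q(\phi)=|Q|^{-1}\int_Q(1-|\nabla\phi|)$. The parallelogram law gives, for $\phi,\phi'\in\mathcal L$,
$$\frac1{|Q|}\int_Q|\nabla(\phi-\phi')|^2\le8\,\sigma_Q\Big(\frac{\phi+\phi'}2\Big).\tag{2}$$

**Lemma 1.** *Let $b$ be an integer imbalance and $Q$ a closed square of side $s$. If every optimal potential of $b$ has slack at most $\sigma$ on $Q$, then $\operatorname{sp}_b(x,y)\le Cs\,\sigma^{1/4}$ for all $x,y\in Q$.*

**Proof.** The pairs consisting of a number $z\in[0,1]$ and a flow that balances $b+zv$ form a network flow polyhedron with integer data. Hence a flow for $b+v/2$ is an average of flows for $b$ and $b+v$, and $\|b+v/2\|\ge(\|b\|+\|b+v\|)/2$. An optimal potential $\phi$ of $b+v/2$ is therefore optimal for both $b$ and $b+v$. Similarly, some $\phi'$ is optimal for both $b$ and $b-v$. Thus $\operatorname{sp}_b(x,y)=\langle v,\phi-\phi'\rangle$.

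The average of $\phi$ and $\phi'$ is optimal for $b$. By (2), the mean of $|\nabla(\phi-\phi')|^4$ over $Q$ is at most $32\sigma$. Morrey's inequality completes the proof. □

### 4.3. Two Estimates From Random Matching

For a closed square $Q$ of side $s\ge h$, put $M_Q=ms^2$ and map $Q$ onto $U$ by translation and scaling. Let $b^Q$ be the image of $b|_Q$ divided by $s\sqrt n$. Let $\nu$ be the image of $\mu|_Q$ divided by $s^2$. Then $\nu$ satisfies (A1) on squares of side at least $(\log m)/\sqrt{M_Q}$.

By (A2), $\langle\xi^Q,f\rangle$ is a sum of independent centered terms, and $\mathbb E|\xi(\{x\})|\le C\sqrt{n/m}$ at each location. Consequently,
$$\mathbb E\langle\xi^Q,f\rangle^2\le C\int f^2d\nu,\qquad \mathbb E|\xi^Q|(B)\le C\sqrt{M_Q}\,\nu(B).\tag{3}$$

Let $P_\tau$ be the Neumann heat semigroup on $U$. It extends a function evenly across the sides and convolves it with a Gaussian of variance $2\tau$ per coordinate. For $\phi\in\mathcal L$,
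$$P_\tau\phi\in\mathcal L,\quad |P_\tau\phi-\phi|\le2\sqrt\tau,\quad|\nabla^2P_\tau\phi|\le C/\sqrt\tau,\quad\sigma_U(P_\tau\phi)\ge\sigma_U(\phi).\tag{4}$$

Let $e_j$, $j\in\mathbb Z_{\ge0}^2$, be the orthonormal cosine basis, with eigenvalues $\lambda_j=\pi^2|j|^2$. For a signed measure $\zeta$ and $0<\tau<\tau'\le\infty$, put $\omega_j=e^{-\tau\lambda_j}-e^{-\tau'\lambda_j}$ and
$$H(\tau,\tau')^2=\sum_{j\ne0}\frac{\omega_j}{\lambda_j}\langle\zeta,e_j\rangle^2,\qquad \mathcal E_\phi(\tau,\tau')=\sum_{j\ne0}\omega_j\lambda_j\Big(\int\phi e_j\Big)^2 .$$
Over disjoint time intervals, the quantities $\mathcal E_\phi$ sum to at most $\|\nabla\phi\|_2^2$. By Cauchy–Schwarz,
$$|\langle\zeta,P_\tau\phi-P_{\tau'}\phi\rangle|\le H(\tau,\tau')\,\mathcal E_\phi(\tau,\tau')^{1/2}.\tag{5}$$
Finally, put $G(\tau)=\sup_{\phi\in\mathcal L}|\langle\zeta,\phi-P_\tau\phi\rangle|$.

**Lemma 2.** *Let $M\ge2$. Suppose that $\mathbb E\langle\zeta,e_j\rangle^2\le C$ for all $j$ and $\mathbb E|\zeta|(U)\le C\sqrt M$. Then, for $1/M\le\tau<\tau'\le1$,*
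$$\mathbb EH(\tau,\tau')^2\le C\log\frac{\tau'}\tau,\qquad\mathbb EH(\tau,\infty)^2\le C\log M,\qquad\mathbb EG(\tau)\le C\sqrt{\log(2M\tau)}.$$
*If $\zeta$ has total mass zero, then $\mathbb E\|\zeta\|\le C\sqrt{\log M}$.*

**Proof.** We have $\omega_j/\lambda_j=\int_\tau^{\tau'}e^{-u\lambda_j}du$ and $\sum_{j\ne0}e^{-u\lambda_j}\le Ce^{-u}/u$. This gives the first two bounds. By (4) and (5), $G(\tau)\le2M^{-1/2}|\zeta|(U)+H(1/M,\tau)$. For total mass zero, $\|\zeta\|\le G(1/M)+H(1/M,\infty)$. □

By (3), the lemma applies to $\zeta=\xi^Q$ with $M=M_Q$.

**Lemma 3.** *Let $B$ be a square with $\mu(B)\le1/2$ and $M_B\ge(\log m)^8$. Let $Y_B$ be the maximum of $\langle\xi^B,g\rangle$ over all $g\in\mathcal L$ that vanish on $\partial U$. For large $m$, $\mathbb EY_B\ge c\sqrt{\log M_B}$ and $\operatorname{Var}Y_B\le C$.*

The proof is in Appendix A.

### 4.4. Rigidity of Prices

Call a closed square *large* if $M_Q\ge\exp\sqrt{\log m}$. We show that a potential with slack on a large square can be improved. On some range of scales the potential varies little, so smoothing it loses little. Its slack can then be spent on the fluctuations of the loads at those scales, which gains more.

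**Lemma 4.** *For every $\eta>0$ there is $\gamma>0$ with the following property for large $m$. Let $Q$ be a large square and $M=M_Q$. There is a random variable $Z\ge0$ with $\mathbb EZ\le\eta$ such that, for every $\phi\in\mathcal L$, some $\tilde\phi\in\mathcal L$ satisfies:*

*(i) $\langle\xi^Q,\tilde\phi-\phi\rangle\ge\gamma\sqrt{\log M}\,(\sigma_U(\phi)-Z)$;*

*(ii) $|\tilde\phi-\phi|\le CM^{-3/8}$;*

*(iii) $|\tilde\phi(y)-\phi(y)|\le CM^{-3/4}/d$ whenever $y$ is the midpoint of a segment in $U$ of length $d$ along which $\phi$ has slope one.*

**Proof.** Fix a large integer $J$. For $0\le i\le J$, put
$$a_i=J^{i-J}/4,\qquad\tau_i=M^{a_i-1},\qquad L_i=\sqrt{a_i\log M}.$$
For $1\le i\le J$, tile $U$ by squares $B$ of side $\rho_i=1/\lceil M^{1/2-a_i/4}\rceil$. Then $\rho_i\le M^{-a_i/4}\sqrt{\tau_i}$.

Each tile corresponds to a subsquare of $Q$ with parameter $M\rho_i^2\ge M^{a_i/2}/4$, and Lemma 3 applies to this subsquare for large $m$. Rescaling its maximizer gives $g_B\in\mathcal L$, vanishing outside the interior of $B$, with
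$$\langle\xi^Q,g_B\rangle=|B|Y_B,\qquad\mathbb EY_B\ge c_0L_i,\qquad\operatorname{Var}Y_B\le C.$$
Here $c_0>0$ does not depend on $J$. Define
$$w_B=1-\max_B|\nabla P_{\tau_i}\phi|,\qquad\phi_i=P_{\tau_i}\phi+\sum_Bw_Bg_B.$$
Then $|\nabla\phi_i|\le1$ almost everywhere, so $\phi_i\in\mathcal L$.

*The gain.* By (4), $\sum_Bw_B|B|\ge\sigma_U(\phi)-CM^{-a_i/4}$. Put $D_i=\sum_B|B|\,|Y_B-\mathbb EY_B|$, so that $\mathbb ED_i\le C$. Since $0\le w_B\le1$,
$$\Big\langle\xi^Q,\sum_Bw_Bg_B\Big\rangle\ge c_0L_i\big(\sigma_U(\phi)-CM^{-a_1/4}\big)-D_i.$$

*The loss.* Write $H_i=H(\tau_{i-1},\tau_i)$ and $\mathcal E_i=\mathcal E_\phi(\tau_{i-1},\tau_i)$. By (5),
$$\langle\xi^Q,\phi-P_{\tau_i}\phi\rangle\le G(\tau_{i-1})+H_i\sqrt{\mathcal E_i}.$$
For large $m$, Lemma 2 gives $\mathbb EG(\tau_{i-1})\le CL_i/\sqrt J$ and $\mathbb EH_i^2\le CL_i^2$.

*Averaging over scales.* Subtract the loss from the gain, divide by $c_0L_i$, and average over $i$. Since $\sum_i\mathcal E_i\le1$, Cauchy–Schwarz yields
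$$\frac1J\sum_{i=1}^J\frac{\langle\xi^Q,\phi_i-\phi\rangle}{c_0L_i}\ge\sigma_U(\phi)-Z,$$
where
$$Z=CM^{-a_1/4}+\frac1{c_0J}\sum_i\frac{D_i+G(\tau_{i-1})}{L_i}+\frac1{c_0J}\Big(\sum_i\frac{H_i^2}{L_i^2}\Big)^{1/2}.$$
This variable does not depend on $\phi$, and $\mathbb EZ\le CJ^{-1/2}+o(1)$. Choose $J$ with $CJ^{-1/2}<\eta$. Let $\tilde\phi$ be the convex combination of the $\phi_i$ with weights proportional to $1/L_i$. Then (i) holds with $\gamma=c_0J/\sum_{i\ge1}a_i^{-1/2}$.

Property (ii) follows from $|\phi_i-\phi|\le2\sqrt{\tau_i}+\rho_i$ and $\tau_i\le M^{-3/4}$.

For (iii), let $e$ be the unit direction in which $\phi$ increases along the segment. The even extension of $\phi$ is 1-Lipschitz. Comparing with the endpoint $y-de/2$ gives
$$\phi(y+z)\le\phi(y)-d/2+|z+de/2|\le\phi(y)+z\cdot e+|z|^2/d.$$
The other endpoint gives the matching lower bound. Integrating against the Gaussian and against its gradient, we obtain
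$$|P_{\tau_i}\phi(y)-\phi(y)|\le4\tau_i/d,\qquad|\nabla P_{\tau_i}\phi(y)-e|\le C\sqrt{\tau_i}/d.$$
Thus $w_B\le C\sqrt{\tau_i}/d$ for a tile containing $y$. Since $|g_B|\le\sqrt{\tau_i}$, we get $|\phi_i(y)-\phi(y)|\le C\tau_i/d$. □

**Theorem 1.** *Assume (A1) and (A2). There are random variables $Z_Q\ge0$, indexed by the large squares, with $\sup_Q\mathbb EZ_Q\to0$ and the following property. For every imbalance $b$, every optimal potential $\phi$ of $b$, and every large square $Q$ of side $s$,*
$$\sigma_Q(\phi)\le Z_Q+M_Q^{-1/4}\,\frac{|b-\xi|(Q)}{s\sqrt n}.$$

The imbalance $b$ may depend on $\xi$ in any way, and it is unrestricted outside $Q$.

**Proof.** Fix $\eta>0$ and write $M=M_Q$. Rescale space and $\phi$ so that $Q$ becomes $U$. Let $f=\tilde\phi-\phi$ on $U$, with $\tilde\phi$ from Lemma 4, and let $f=0$ outside $U$. Put
$$d(y)=\operatorname{dist}(y,\partial U),\qquad\beta(y)=C\min\{M^{-3/8},\,M^{-3/4}/d(y)\}.$$

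Take an optimal transportation plan for $b$. Along each of its moves $y\to y'$, the potential $\phi$ decreases with slope one.

- If both ends lie in $U$, then $f(y)-f(y')\le0$, because $\tilde\phi\in\mathcal L$.
- If only $y$ lies in $U$, let $y''$ be the midpoint of the first $d(y)$ units of the move. Then $f(y)\le f(y'')\le\beta(y)$ by (ii) and (iii).
- If only $y'$ lies in $U$, then similarly $-f(y')\le\beta(y')$.

Summing over the plan gives $\langle b^Q,f\rangle\le\int\beta\,d|b^Q|$. Hence
$$\langle\xi^Q,f\rangle\le Z'+CM^{-3/8}|b^Q-\xi^Q|(U),\qquad Z'=\int\beta\,d|\xi^Q|.$$

The strip $d(y)\le M^{-3/16}$ has $\nu$-measure at most $CM^{-3/16}$. Treating the strip and its complement separately, (3) gives $\mathbb EZ'\le CM^{1/2-9/16}\to0$. For large $m$, property (i) now shows that the slack is at most $Z+Z'+M^{-1/4}|b^Q-\xi^Q|(U)$.

Let $Z_Q$ be the least nonnegative number for which the asserted inequality holds for all $b$ and $\phi$. We have shown that $\limsup_m\sup_Q\mathbb EZ_Q\le\eta$, and $\eta$ was arbitrary. □

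### 4.5. The Value of a Merger

Let $X_0$ be the initial value of $X$.

**Lemma 5.** *Under (A1) and (A2), $\mathbb EX_0\le CR$, and $X_0\ge cR$ with probability tending to one.*

**Proof.** The upper bound follows from Lemma 2. Tiling $U$ by squares of side about $m^{-1/4}$ gives $\|\xi\|\ge\sqrt n\sum_B|B|Y_B$, so $\mathbb E\|\xi\|\ge cR$ by Lemma 3. By the Efron–Stein inequality, both $\|\xi\|$ and $X_0$ have variance $O(n)=o(R^2)$. It therefore suffices to show that $X_0\ge cR$ with probability at least $1/2$.

Let $\phi$ be optimal for $\sum_k\xi_k$. Then $X_0=\sum_k(\|\xi_k\|-\langle\xi_k,\phi\rangle)$, with nonnegative terms. Choose $\phi_1$ optimal for $\xi_1$, as a function of $\xi_1$ alone. The average of $\phi$ and $\phi_1$ is within $X_0/2$ of optimal for $\xi_1$. Lemma 4(i) with $Q=U$, together with (2), gives
$$\|\nabla(\phi-\phi_1)\|_2^2\le8Z+4X_0/(\gamma R).$$
With $G$ and $H$ formed from $\xi_2/\sqrt n$, (5) gives
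$$\|\xi_2\|-X_0\le\langle\xi_2,\phi\rangle\le\langle\xi_2,\phi_1\rangle+2\sqrt n\,G(1/m)+\sqrt n\,H(1/m,\infty)\|\nabla(\phi-\phi_1)\|_2.$$
By independence, $\mathbb E\langle\xi_2,\phi_1\rangle^2\le Cn$. Lemma 2 and Markov's inequality now show that, with probability at least $1/2$,
$$c-o(1)\le X_0/R+C\sqrt{\eta+X_0/(\gamma R)},$$
where $c$ and $C$ do not depend on $\eta$. Fixing $\eta$ small enough bounds $X_0/R$ from below. □

## 5. Carrier Collaboration

### 5.1. Paying in Loaded Miles

Let $x$ and $x'$ be nearby locations. Suppose carrier $k$ gives a load $(x,w)$ to carrier $l$ and receives a load $(x',w)$. The imbalance of $k$ changes by $\delta_x-\delta_{x'}$, whatever $w$ is. Its loaded distance falls by $|x-w|-|x'-w|$, and that of $l$ rises by the same amount.

As $w$ moves around $x$, this amount ranges between $-|x-x'|$ and $|x-x'|$. The choice of destination can therefore play the role of a side payment. Our mechanism draws this implicit payment at random.

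### 5.2. Exchanges Without Side Payments

The mechanism has a package size $q$ and a radius $r=\sqrt{M/m}$. Put $\varepsilon=1/\log m$. Each round consists of three steps.

**Random-Price Swaps:**

**Step 1:** Draw a *ticket* $(k,l,x,x',p)$, independently of the past. The ordered pair of distinct carriers $(k,l)$ is uniform. Independently, $(x,x')$ is uniform among ordered pairs of distinct locations with $d=|x-x'|\le r$. Given these, $p$ is uniform on $[-d,d]$.

**Step 2:** Look for a *match*. This is a set $S$ of $q$ exchangeable loads of $k$ and a set $S'$ of $q$ exchangeable loads of $l$, none traded before, such that
$$\|b(S')-b(S)-(\delta_x-\delta_{x'})\|\le\varepsilon r,\qquad|\operatorname{len}(S)-\operatorname{len}(S')-p|\le\varepsilon r.$$
If a match exists, propose any one.

**Step 3:** Swap $S$ and $S'$ if and only if the cost of each of the two carriers strictly decreases.

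Let $X_t$ be the value of $X$ after $t$ rounds. It is nonincreasing, and $X_t/X_0$ is the fraction of the merger savings not yet realized (with $0/0=0$).

**Theorem 2.** *Assume (A1) and (A2), with identical costs and with the diffuse loads exchangeable. Run $T$ rounds, where $Tr/R\to\infty$.*

*(a) If $n\ge m^{5/3}$, $q=1$, and $M=\exp\sqrt{\log m}$, then $\mathbb E[X_T/X_0]\to0$.*

*(b) If $n\ge m/\kappa$, $q\ge4$ is fixed, and $M=m^{2/q}$, then $\limsup\mathbb E[X_T/X_0]\le C/\sqrt q$, with $C$ independent of $q$.*

In both cases $M$ exceeds every power of $\log m$, and
$$\frac{R/r}{n}\le\sqrt{\frac{\kappa\log m}{M}}\to0.\tag{6}$$
Thus $o(n)$ rounds suffice. The proof needs the following fact, which is established in Appendix B.

**Lemma 6.** *In either case of Theorem 2, if $T=O(R/r)$, then the probability that the ticket of round $t$ has no match tends to zero, uniformly in $t<T$.*

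**Proof of Theorem 2.** Put $T_0=\lceil R/r\rceil$, fix an integer $N\ge3$, and first take $T=NT_0$. We prove that
$$\mathbb EX_T\le C\sqrt{n\log M}+CR/\sqrt{\log N}+o(R),\tag{7}$$
with $C$ independent of $N$ and $q$. Since $X_t$ is nonincreasing and $N$ is arbitrary, (7) and Lemma 5 imply the theorem.

Number the rounds from $0$. At the start of round $t$, let carrier $k$ have imbalance $b_k^t$, and fix an optimal potential $\phi_k^t$. For a ticket, put $v=\delta_x-\delta_{x'}$ and
$$g_t=\langle v,\phi_l^t-\phi_k^t\rangle/d\in[-2,2].$$
We regard $g_t$ as a function on tickets. Let $\operatorname{Av}$ denote the average over tickets, and define
$$[g]^2=\operatorname{Av}\big((d/r)g^2\big),\qquad\alpha_t=\mathbb E\,[g_t]^2 .$$

*Part 1: Spreads stay small.* Tile $U$ by cells of side between $r$ and $2r$, and consider all closed $2\times2$ blocks $Q$ of cells. There are $O(r^{-2})$ blocks. They are large and have bounded overlap. Every pair $(x,x')$ lies in some block, and a given block contains the pair with probability $O(r^2)$.

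Whatever has been traded, $|b_k^t-\xi_k|(U)\le4qT$. Lemma 1, Theorem 1, and Jensen's inequality give
$$\operatorname{Av}\operatorname{sp}_{b_k^t}(x,x')\le Cr\Big(r^2\sum_QZ_Q+M^{-1/4}\frac{qTr}{\sqrt n}\Big)^{1/4}.$$
Since $Tr/\sqrt n\le2N\sqrt{\log m}$, the right side has expectation $o(r)$. Therefore
$$E_t=2\varepsilon r+\operatorname{sp}_{b_k^t}(x,x')+\operatorname{sp}_{b_l^t}(x,x'),$$
evaluated at the ticket of round $t$, has expectation $o(r)$, uniformly in $t<T$.

*Part 2: Progress in one round.* By (1), the gains of $k$ and $l$ from a match are within $E_t$ of
$$p-\theta\langle v,\phi_k^t\rangle\qquad\text{and}\qquad\theta\langle v,\phi_l^t\rangle-p.$$
Let $A_t$ indicate that a swap occurs. Let $A_t^*$ indicate that both displayed numbers are positive. Both thresholds for $p$ lie in $[-d,d]$, so averaging $A_t^*$ over $p$ gives $\theta(g_t)_+/2$.

When a match is proposed, $A_t\ne A_t^*$ only if $p$ is within $E_t$ of a threshold. This has conditional probability at most $2E_t/d$. With Lemma 6, we get
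$$\mathbb E\big(d\,|A_t-A_t^*|\big)=o(r).\tag{8}$$

By (1) again, an executed swap lowers $X$ by at least $dg_t-E_t$. Also, $g_t$ changes sign when $k$ and $l$ are interchanged. Hence
$$\mathbb E(X_t-X_{t+1})\ge\frac\theta2\,\mathbb E\operatorname{Av}\big(d\,(g_t)_+^2\big)-o(r)=\frac{\theta r}4\alpha_t-o(r).$$
Summing and using $\mathbb EX_0\le CR$ gives $\sum_{t<T}\alpha_t\le CT_0$ for large $m$. Since $\sum_{T_0\le t<T}1/t\ge\log N$, there is a deterministic $t\in[T_0,T)$ with
$$t\,\alpha_t\le CT_0/\log N.\tag{9}$$

Fix this $t$ and put $\psi_k=\phi_k^t-\phi_1^t$. Using $\phi_1^t$ as a potential for the merged carrier gives
$$X_T\le X_t\le\sum_k\langle b_k^t-\xi_k,\psi_k\rangle+\sum_k\langle\xi_k,\psi_k\rangle.\tag{10}$$

*Part 3: The first sum in (10).* For the ticket of round $u$, let $V_u^k$ be $v$ if $k$ is its first carrier, $-v$ if $k$ is its second, and $0$ otherwise. By (8) and the definition of a match,
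$$\mathbb E\Big\|b_k^t-\xi_k-\sum_{u<t}A_u^*V_u^k\Big\|=o(rT)=o(R).$$

Write $\sum_{u<t}A_u^*V_u^k=F_k+W_k$, where $F_k$ is the sum of the conditional expectations of the terms given the past. The remainder $W_k$ is a martingale sum. Orthogonality of its increments gives $\mathbb E\langle W_k,e_j\rangle^2\le16T$ and $\sum_x\mathbb EW_k(\{x\})^2\le2T$. Thus $\mathbb E|W_k|(U)\le\sqrt{2mT}$. Lemma 2 applied to $W_k/\sqrt T$, together with (6), yields
$$\mathbb E\|W_k\|\le C\sqrt{T\log m}=o(R).$$

Each $\psi_k$ is 2-Lipschitz, so the two errors above contribute $o(R)$ to (10). For the remaining term,
$$\sum_k\langle F_k,\psi_k\rangle=-\frac\theta2\sum_{u<t}\operatorname{Av}\big(d\,(g_u)_+\,g_t\big)\le r\,[g_t]\sum_{u<t}[g_u].$$
By Cauchy–Schwarz and (9), its expectation is at most
$$r\Big(t\alpha_t\sum_{u<t}\alpha_u\Big)^{1/2}\le CR/\sqrt{\log N}.$$

*Part 4: The second sum in (10).* Let $\psi=\psi_k$. For every frequency $\omega\in\mathbb R^2$,
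$$\int_{|z|\le r/2}|e^{i\omega\cdot z}-1|^2dz\ge cr^2\min\{1,r^2|\omega|^2\}\ge cr^4|\omega|^2e^{-2r^2|\omega|^2}.$$
Apply Parseval's identity to the even periodic extension of $\psi$. Folding back onto $U$ does not increase distances, so
$$\|\nabla P_{r^2}\psi\|_2^2\le\frac C{r^4}\iint_{x,x'\in U,\ |x-x'|\le r/2}(\psi(x)-\psi(x'))^2\,dx\,dx'.$$

Tile $U$ by cells of side between $h$ and $2h$, and note that $h=o(r)$. On each cell, $\psi$ varies by $O(h)$, and area is at most $\kappa$ times $\mu$-measure. The double integral is therefore at most $C$ times the $\mu\times\mu$ integral of $(\psi(x)-\psi(x'))^2+h^2$ over $|x-x'|\le r$. That set has measure of order $r^2$. Hence
$$\|\nabla P_{r^2}\psi\|_2^2\le C[g_t]^2+C(h/r)^2 .$$

With $G$ and $H$ formed from $\xi_k/\sqrt n$, (5) gives
$$\langle\xi_k,\psi\rangle\le2\sqrt n\,G(2r^2)+\sqrt n\,H(r^2,\infty)\,\|\nabla P_{r^2}\psi\|_2 .$$
Since $mr^2=M$, Lemma 2 bounds the expectation by $C\sqrt{n\log M}+CR\sqrt{\alpha_t}+o(R)$. By (9), $\alpha_t\le C/\log N$. Combining Parts 3 and 4 proves (7). □

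Step 2 consults only the exchangeable loads. When $q=1$ and $n/m^2\to\infty$, even these need not be listed. The destination $w$ can be drawn at random together with the ticket, and each carrier is then asked about a single lane. The proof above uses only that a match is proposed with probability $1-o(1)$, and Appendix B verifies this for the blind rule.

### 5.3. Non-Identical Costs With Side Payments

Now let carrier $k$ have an arbitrary loaded cost $c_k(\ell)$ for each load $\ell$, and its own coefficient $\theta_k\in[0,1]$ for Euclidean empty distance. Call an allocation *stable* if no transfer of one exchangeable load lowers the combined cost of the two carriers involved. Equivalently, no side payment makes such a transfer profitable for both.

**Theorem 3.** *Assume (A1), let the contract loads satisfy (A2), and fix $a\in(0,1)$. There is a sequence $\eta_m\to0$ such that the following holds with probability tending to one. For all such costs and every finite set $F$ of exchangeable loads whose endpoints occupy at most $m^{1-a}$ points of $U$, every stable allocation costs at most $\eta_m|F|$ more than an optimal one.*

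**Proof.** Tile $U$ by squares with $M_Q$ of order $m^{a/2}$. The tiles that meet an endpoint of $F$ have total area $O(m^{-a/2})$. On every other tile, the imbalance $b_k$ equals the contract imbalance $\xi_k$, whatever the allocation.

By Theorem 1, every optimal potential of $b_k$ has slack at most $\sum_Q|Q|Z_Q+O(m^{-a/2})$ on $U$. This bound does not depend on $F$ and tends to zero in probability. By Lemma 1, for a suitable $\eta_m\to0$, all spreads are at most $\eta_m/2$ with probability tending to one.

Take a stable allocation with optimal potentials $\phi_k$. For $\ell=(x,y)$, put $p_k(\ell)=c_k(\ell)+\theta_k(\phi_k(y)-\phi_k(x))$. If $k$ holds $\ell$, then stability and (1) give $p_k(\ell)\le p_l(\ell)+\eta_m$ for every $l$.

Apart from the fixed loaded cost of the contracts, any allocation $(F_k)$ costs at least
$$\sum_k\theta_k\langle\xi_k,\phi_k\rangle+\sum_k\sum_{\ell\in F_k}p_k(\ell).$$
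Equality holds for the stable allocation. Comparing load by load proves the theorem. □

The set $F$ may be heavily imbalanced and may be chosen after the contracts are seen. The contract loads cannot be dispensed with: the allocation in Section 2, with $N$ fixed, is stable and loses a constant amount per load.

### 5.4. Scope of the Results

The results are asymptotic, and the proofs give no useful rate at practical sizes. In the balanced model, the merger savings are of order $R$, a vanishing share of total cost. Theorem 2 measures the fraction of those savings that is realized. Carriers accept every proposal that lowers their current cost, and we do not model strategic refusals.

Theorem 2 concerns Random-Price Swaps and makes no claim about the four selection rules of Özener et al. (2011). Whether one-for-one swaps suffice when $n$ is of order $m$, as in their experiments, remains open.

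## Appendix A. Proof of Lemma 3

Write $M=M_B$, and let $s$ be the side of $B$. Resampling one load changes $Y_B$ by at most $C/(s\sqrt n)$. It changes nothing unless the old or the new load has an endpoint in $B$, which has probability $O(s^2)$. The Efron–Stein inequality gives $\operatorname{Var}Y_B\le C$.

For the mean we use two further moment bounds:
$$\mathbb E\langle\xi^B,f\rangle^2\ge c\int f^2d\nu,\qquad\mathbb E\langle\xi^B,f\rangle^4\le C\Big(\int f^2d\nu\Big)^2+\frac CM\int f^4d\nu.\tag{11}$$
The first comes from the diffuse loads with origin outside $B$ and destination inside. The second is the fourth-moment expansion of an independent centered sum, using $ns^2\ge M/\kappa$.

Let $\tau=M^{-1/2}$. Let $P^0_\tau$ be the Dirichlet heat semigroup on $U$, with kernel $p^0_\tau$ and orthonormal sine basis $e_j^0$. It acts by odd extension and Gaussian convolution. Hence it preserves the class of 1-Lipschitz functions that vanish on $\partial U$. Put
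$$f=\sum_j\lambda_j^{-1}e^{-\tau\lambda_j}\langle\xi^B,e_j^0\rangle e_j^0 .$$
For every $L$-Lipschitz function $g$ that vanishes on $\partial U$,
$$\int\nabla f\cdot\nabla g=\langle\xi^B,P_\tau^0g\rangle\le LY_B.\tag{12}$$

The measure $\nu$ satisfies (A1) down to scale $M^{-3/8}=o(\sqrt\tau)$. Thus $\int(e_j^0)^2d\nu\ge c$ for $|j|\le\tau^{-1/2}$, and (11) gives
$$\mathbb E\int|\nabla f|^2\ge c\sum_{|j|\le\tau^{-1/2}}|j|^{-2}\ge c\log M .$$

Next, $\nabla f(x)=\langle\xi^B,\Gamma_x\rangle$, where $\Gamma_x(y)=\int_\tau^\infty\nabla_xp_u^0(x,y)\,du$. By the method of images, the integrand is at most $Cu^{-3/2}e^{-c|x-y|^2/u}$ in absolute value for $u\le1$. It decays exponentially for $u\ge1$. Therefore $|\Gamma_x(y)|\le C/(|x-y|+\sqrt\tau)$. It follows that $\int|\Gamma_x|^2d\nu\le C\log M$ and $\int|\Gamma_x|^4d\nu\le CM$. By (11), $\mathbb E\int|\nabla f|^4\le C(\log M)^2$.

We now use Lipschitz truncation (Acerbi and Fusco 1988; Diening et al. 2008). For $f\in W_0^{1,4}(U)$ and $L>0$, there is an $L$-Lipschitz function $g$ that vanishes on $\partial U$ and satisfies $|\{f\ne g\}|\le CL^{-4}\int|\nabla f|^4$. The two gradients agree almost everywhere on $\{f=g\}$. By (12) and Hölder's inequality,
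$$LY_B\ge\int|\nabla f|^2-\int_{\{f\ne g\}}\big(|\nabla f|^2+L|\nabla f|\big)\ge\int|\nabla f|^2-CL^{-2}\int|\nabla f|^4 .$$
Take expectations, with $L^2$ a sufficiently large constant multiple of $\log M$. □

## Appendix B. Proof of Lemma 6

At most $2qT$ loads have been traded. We bound the effect of deleting an arbitrary set of that size. In this appendix, constants may also depend on $q$ and on the constant in $T=O(R/r)$.

By (A1), each location has $\Theta(M)$ others within distance $r$. Hence each pair $(x,x')$ is drawn with probability $O(1/(mM))$, and each location is drawn as $x$ or $x'$ with probability $O(1/m)$.

**Case (a).** Discard the tickets with $x$ within $\varepsilon$ of $\partial U$. They have probability $O(\varepsilon)$. For any other ticket, choose a unit vector $e$ with $(x'-x)\cdot e=p$. Let $W$ be the square of side $\varepsilon^2/10$ centered at $x+\varepsilon e/2$. For $w\in W$,
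$$|x-w|-|x'-w|=(x'-x)\cdot\frac{w-x}{|w-x|}+O(r^2/\varepsilon),$$
which is within $\varepsilon r$ of $p$ for large $m$. So a diffuse load $(x,w)$ of $k$ and a diffuse load $(x',w)$ of $l$, with $w\in W$, form a match if neither has been traded. Call such a pair a *candidate*.

For a fixed ticket, the number of candidates has mean $\Lambda=\Theta(n^2\varepsilon^4/m^3)$. Pairs that share no load are independent, so the variance is at most $\Lambda(1+Cn/m^2)=o(\Lambda^2)$. With probability $1-o(1)$, the ticket therefore has at least $\Lambda_0=cn^2\varepsilon^4/m^3$ candidates.

By Chernoff bounds, with high probability every load belongs to at most $C(\log m+nM/m^2)$ pairs with a common destination and origins within $r$. An ordered pair of loads determines $(k,l,x,x')$, so it is a candidate for tickets of total probability $O(1/(mM))$. The tickets that lose $\Lambda_0$ or more candidates thus have probability at most
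$$\frac{CT(\log m+nM/m^2)}{mM\Lambda_0}\le C\varepsilon^{-4}\left(\frac{m^{5/2}(\log m)^{3/2}}{n^{3/2}M^{3/2}}+\frac Tn\right).$$
This tends to zero by (6) and $n\ge m^{5/3}$.

For the blind rule with $n/m^2\to\infty$, draw $w$ uniformly from the locations in $W$. With probability $1-o(1)$, each of the two requested lanes initially carries at least $cn/m^2$ diffuse loads of its carrier. At most $CTm^2/n$ such lanes can be exhausted, and each is requested with probability $O(\varepsilon^{-4}m^{-2})$. The rule therefore fails with probability $o(1)+O(\varepsilon^{-4}T/n)=o(1)$.

**Case (b).** Tile $U$ by cells of side $\rho=1/\lceil20q/(\varepsilon r)\rceil$, and identify cells with their centers. Put $\Delta=n\rho^2$. Then $\Delta\ge m^{2/q-o(1)}$ and
$$\Delta^{q-2}\rho^3\ge m^{1/2-1/q-o(1)}\to\infty.\tag{13}$$

*Itineraries.* Let $o_i=(1/4,1/2)$ for odd $i$ and $o_i=(3/4,1/2)$ for even $i$. An *itinerary* is a sequence of cells $(c_0,\dots,c_q)$ in which $c_i$ is within $1/20$ of $o_i$ in each coordinate for $i\ge1$. Its length is $\sum_i|c_i-c_{i-1}|$. For $2\le i\le q-1$, this length is monotone in the horizontal position of $c_i$, and it changes by between $\rho$ and $2\rho$ per cell.

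Put $L(c_0)=|c_0-o_1|+(q-1)/2$. A *target* is a triple $(c_0,c_q,I)$. Here $c_0$ is any cell, $c_q$ is within $1/(400q)$ of $o_q$ in each coordinate, and $I=[2i\rho,2(i+1)\rho)$, for an integer $i$, lies within $1/50$ of $L(c_0)$. There are $\Theta(\rho^{-5})$ targets. An itinerary *serves* a target if it has these end cells and its length lies in $I$.

Each target is served by $\Theta(\rho^{3-2q})$ itineraries. For the upper bound, at most two horizontal positions of $c_2$ work once all other coordinates are fixed. For the lower bound, place $c_1,\dots,c_{q-1}$ within $1/(400q)$ of their anchors in each coordinate. The length is then within $1/100$ of $L(c_0)$. Sliding $c_2$ horizontally changes it by more than $1/25$ in either direction, so some position puts it in $I$.

*Chains.* Form $q$ disjoint groups of $\lfloor n/q\rfloor$ diffuse loads of one carrier. A *chain* for a target takes one load from each group, the $i$th running from $c_{i-1}$ to $c_i$, along an itinerary that serves the target. A given load joins two given cells with probability $\Theta(\rho^4)$. The expected number of chains is therefore $\Theta(\Delta^q\rho^3)$.

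To bound the variance, condition on one chain. Count the chains for the same target that use new loads in a prescribed set of $j\le q-1$ positions and the same loads elsewhere. A junction is free only if both adjacent loads are new. If the new positions form $z$ runs, there are $j-z$ free junctions, and the expected count is at most
$$C(n\rho^4)^j\rho^{-2(j-z)}=C\Delta^j\rho^{2z}.$$

- For $j\le2$, this is $O(\Delta^2)$.
- For $z\ge2$, it is $O(\Delta^{q-1}\rho^4)$.
- For $z=1$ and $j\ge3$, some free junction has index between $2$ and $q-1$. The length constraint saves a further factor $O(\rho)$, which gives $O(\Delta^{q-1}\rho^3)$.

By (13), all three bounds are $o(\Delta^q\rho^3)$. By Chebyshev's inequality, each target has at least $c\Delta^q\rho^3$ chains with probability $1-o(1)$, uniformly over targets.

With high probability, every cell contains $O(\Delta)$ endpoints of loads. Each load then lies in $O(\Delta^{q-1})$ chains, and each chain belongs to one target. Deleting $2qT$ loads can remove $c\Delta^q\rho^3$ chains from only $O(T/(\Delta\rho^3))$ targets. These are a fraction $O(T/n)=o(1)$ of all targets. Hence, for each carrier, the expected fraction of targets without an untraded chain is $o(1)$.

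*Matches.* Given a ticket, let $c$ and $c'$ be the cells of $x$ and $x'$. Choose an admissible end cell $c_q$ uniformly, and choose a number $y$ uniformly within $1/100$ of $L(c)$. Consider the target of $k$ from $c$ to $c_q$ whose interval contains $y$, and the target of $l$ from $c'$ to $c_q$ whose interval contains $y-p$. Both are valid targets for large $m$.

Any given target arises in this way with probability $O(\rho^5)$. So both have untraded chains $S$ and $S'$ with probability $1-o(1)$. Summing the errors within cells gives
$$\|b(S')-b(S)-(\delta_x-\delta_{x'})\|\le2\sqrt2(q+1)\rho,\qquad|\operatorname{len}(S)-\operatorname{len}(S')-p|\le(2\sqrt2\,q+4)\rho .$$
Both bounds are below $\varepsilon r$, so $(S,S')$ is a match. □
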